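\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fj}{\mathfrak{j}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\title{Exact Finite Koopman Embedding Behind Every Actuator Lag\\
Characterizes Block-Oriented Polynomial Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

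\begin{document}
\maketitle

\begin{abstract}
Feedback-free networks of linear dynamic and static polynomial blocks are known to have exact finite-dimensional Koopman embeddings. We prove a converse. Consider a forward complete plant of order $n$ with a fixed initial state. Assume that it is locally Lipschitz, and continuously differentiable if its inputs are constrained. If the plant has an exact finite Koopman embedding behind first-order actuators of $n+1$ different bandwidths, then it responds like such a network to every input that these actuators can deliver. The embeddings may be unrelated to each other and may depend arbitrarily on the input. For odd $n$, the number $n+1$ cannot be lowered below $(n+1)/2$. For bilinear embeddings with an analytic output decoder, the characterization holds up to one analytic static block at the output. Finally, for smooth systems whose input drives only states that enter polynomially, one embedding for unconstrained inputs suffices, provided that the output has an exponential growth rate independent of the input amplitude. Under standard energy bounds, a mechanical system therefore has such an embedding only if its position response is affine.
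\end{abstract}

\section{Introduction}
The Koopman framework replaces a nonlinear system by a model that is linear in a larger state \cite{MMS}. When inputs are present, the lifted model is usually bilinear or depends on the input in a still more general way \cite{HC,ITSinputs}. Guarantees derived for the model carry over directly to the plant if the model is exact, and they are computable if it is finite dimensional. It is therefore important to know which plants have models with both properties.

The classical answer is a criterion: the iterated Lie derivatives of the output must span a finite-dimensional space \cite{FK}. Related conditions involve the Lie algebra generated by the system \cite{Krener75}. Katayama and Susuki \cite{KS} recently gave a necessary and a sufficient condition of this type, together with a planar example suggesting that bilinear embeddings are rare. Structural descriptions are available for the narrower class of \emph{linear time-invariant} (LTI) lifted models \cite{Deka,HW,SHCZ}. For bilinear and more general models, these criteria do not say what the embeddable plants look like.

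Iacob, T\'oth, and Schoukens \cite{ITS} found a large and recognizable class. They proved that every series and parallel network of LTI blocks and static polynomial blocks has an exact finite embedding, which they construct by absorbing one block at a time. Feedback loops and non-polynomial blocks are excluded. This raises the question of whether the exclusions come from the method or from the problem. Could a larger library of blocks be embedded in the same way?

The literal converse of their theorem is false, since every bilinear system is its own embedding. However, their class has a second property: it remains embeddable when an LTI block is placed in front of it. This property matters in practice, because plants are driven through actuators whose bandwidth is not known exactly. In this paper, we show that it characterizes the class, and that finitely many first-order actuators suffice to test it. No polynomial structure, stability, or controllability is assumed for this result.

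The closest earlier results concern finite Volterra series. Brockett \cite{Brockett} and Crouch \cite{Crouch} related these series to nilpotent ideals and to cascades of linear systems with polynomial links, and our last step follows them. Ferfera \cite{Ferfera} showed that a series connection of bilinear systems need not have a bilinear realization, but does have one if the downstream Volterra series is finite. Our main theorem supplies the corresponding necessity, for plants that need not be bilinear. We also use Goh's transformation and its commutation condition \cite{FW,Goh}. The new step is a comparison of the embeddings that belong to different actuators. The contributions are as follows:
\begin{itemize}
\item A plant of order $n$ that satisfies the regularity conditions of Assumption~\ref{as:plant} is embeddable behind $n+1$ first-order actuators if and only if its response through them is that of a block-oriented polynomial system.
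\item For bilinear lifted dynamics, an analytic nonlinear decoder enlarges this class by exactly one analytic static output block.
\item For a class containing mechanical systems and polynomial feedback networks with additive inputs, the converse holds without varying any actuator, under a growth bound that is also necessary.
\item Examples show that the number of actuators must grow linearly with $n$.
\end{itemize}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states and proves the converse theorems, with three technical proofs deferred to Appendix~\ref{sec:app}. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:con}.

\section{Preliminaries and Problem Setting}\label{sec:pre}
We introduce the plants and actuators, then the two notions of embedding, and finally the block-oriented class.

\subsection{Plants and actuators}
Let $\U\subseteq\R^m$ be open and convex with $0\in\U$. An \emph{input} is a piecewise continuous, right-continuous signal that stays in a compact subset of $\U$ on each bounded time interval. A \emph{plant} $\Sigma$ of order $n\ge1$ is a system
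\begin{equation}\label{eq:plant}
\dot x=f(x,v),\qquad y=h(x,v)\in\R^p,\qquad x(0)=x_0,
\end{equation}
on an open subset of $\R^n$. The initial state is fixed, and the \emph{response} of the plant is the map $v\mapsto y$.

\begin{assumption}\label{as:plant}
The maps $f$ and $h$ are locally Lipschitz, and the solution from $x_0$ exists for all $t\geq 0$ under every input. If $\U\ne\R^m$, then $f$ and $h$ are continuously differentiable.
\end{assumption}

By Gronwall's inequality, the response is continuous in the following sense. If inputs $v_k$ stay in one compact subset of $\U$ and converge to $v$ almost everywhere on $[0,T]$ and at $T$, then $y_k(T)\to y(T)$.

The first-order \emph{actuator}, or lag, of bandwidth $\lambda>0$ is
\begin{equation}\label{eq:lag}
\dot v=\lambda(u-v),\qquad v(0)=0.
\end{equation}
It \emph{delivers} the continuous, piecewise $C^1$ signals $v$ with $v(0)=0$ for which $u=v+\dot v/\lambda$ is an input. By convexity, these signals are inputs themselves. We write $\Sigma_\lambda$ for the series connection of \eqref{eq:lag} and \eqref{eq:plant}, with input $u$ and output $y$.

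\subsection{Koopman embeddings with inputs}
For matrices or Lie algebra elements $B_1,\dots,B_m$, write $u\cdot B=\sum_i u_iB_i$.

\begin{definition}
An \emph{exact finite Koopman embedding} of a system with input $u$ and output $y$ is a model
\begin{equation}\label{eq:emb}
\dot z=\mathcal A(u)z,\qquad y=\mathcal C(u)z,\qquad z(0)=z_0\in\R^N,
\end{equation}
that reproduces $y$ for every piecewise constant input. Here $\mathcal A$ and $\mathcal C$ are arbitrary matrix functions on $\U$. A \emph{decoded embedding} is a model
\begin{equation}\label{eq:dec}
\dot z=(A+u\cdot B)z,\qquad y=\Psi(z),\qquad z(0)=z_0\in\R^N,
\end{equation}
with the same property, where $\Psi:\R^N\to\R^p$ is real analytic.
\end{definition}

After a constant coordinate is appended, \eqref{eq:emb} covers LTI and bilinear models as well as the polynomial-input models of \cite{ITS}. It is the continuous-time version of the input-state separable form of \cite{HC}. The form \eqref{eq:dec} covers bilinear autoencoder models with analytic activations. Embeddings that reconstruct the state correspond to $h(x,v)=x$. We do not require a lifting map $z=\Phi(x)$, which only strengthens the necessity statements.

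Some terminology is needed for a pair of matrix functions $(M(v),C(v))$ acting on a space $V$. The pair is \emph{observable} if the rows of the products $C(v_0)M(v_1)\cdots M(v_k)$, $k\ge0$, span $V^*$. Together with an initial vector $w_0$, it is \emph{minimal} if, in addition, the vectors $M(v_1)\cdots M(v_k)w_0$ span $V$. A \emph{subquotient} is the pair induced on $V'/V''$, where $V''\subseteq V'$ are invariant under every $M(v)$ and every $C(v)$ vanishes on $V''$.

\subsection{Block-oriented polynomial systems}
A \emph{block-oriented polynomial system} is a feedback-free series and parallel network of finitely many LTI blocks, with given initial states, and static polynomial blocks \cite{ITS}. Listing the LTI blocks in the order of the signal flow gives
\begin{equation}\label{eq:casc}
\dot\xi_j=A_j\xi_j+p_j(v,\xi_1,\dots,\xi_{j-1}),\quad j=1,\dots,r,\qquad y=p_{r+1}(v,\xi_1,\dots,\xi_r),
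\end{equation}
with polynomial maps $p_j$. Conversely, \eqref{eq:casc} is a chain of alternating polynomial and LTI blocks, in which the signals $v,\xi_1,\dots,\xi_{j-1}$ are passed along by feedthrough.

By \cite[Theorem 3.1]{ITS}, every such system has an exact finite Koopman embedding with $\U=\R^m$. Two more properties follow by induction on $j$. First, $y(T)$ is a polynomial in the values of a piecewise constant input, and its degree is bounded independently of the number and location of the switching times. Second, there is an $\omega\in\R$ such that
\begin{equation}\label{eq:growth}
\sup\{e^{-\omega t}|y(t)| : t\ge0,\ \text{input bounded by }R\}<\infty\qquad\text{for every }R>0.
\end{equation}
We recognize block-oriented systems by the following standard observation, cf.\ \cite{Brockett,Crouch}.

\begin{lemma}\label{lem:casc}
Let $M(v)$ and $C(v)$ be real polynomial matrices on $V$. Suppose that, in some complex basis, all $M(v)$ are upper triangular with a diagonal independent of $v$. Then $\dot w=M(v)w$, $y=C(v)w$ has the form \eqref{eq:casc} in a suitable real basis.
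\end{lemma}
\begin{proof}
In the real unital algebra generated by the $M(v)$, let $\mathcal J$ be the ideal generated by the differences $M(v)-M(0)$. It is nilpotent, because its elements are strictly triangular in the complex basis. Each $M(v)$ preserves the finite flag $V\supseteq\mathcal JV\supseteq\mathcal J^2V\supseteq\cdots\supseteq0$ and acts on its successive quotients as $M(0)$ does. Take a basis adapted to this flag.
\end{proof}

\section{Necessity of the block-oriented structure}\label{sec:main}
\subsection{Converse theorems}
The main result is the following.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a plant of order $n$ that satisfies Assumption~\ref{as:plant}, and let $\Lambda\subseteq(0,\infty)$ have at least $n+1$ elements. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Sigma_\lambda$ has an exact finite Koopman embedding for each $\lambda\in\Lambda$.
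\item[(ii)] There is a block-oriented polynomial system $Q$ such that $\Sigma_\lambda$ and $Q_\lambda$ have the same response for each $\lambda\in\Lambda$.
\end{enumerate}
If they hold, and if $\U=\R^m$ or $\Lambda$ is unbounded, then $\Sigma$ and $Q$ have the same response to every input.
\end{theorem}

It follows at once that the block library of \cite{ITS} cannot be enlarged.

\begin{corollary}\label{cor:max}
Let $\U=\R^m$. Under Assumption~\ref{as:plant}, a plant of order $n$ either has the response of a block-oriented polynomial system, or it has an exact finite Koopman embedding behind at most $n$ of the actuators \eqref{eq:lag}. Hence, up to equality of responses, the block-oriented polynomial systems form the largest class of embeddable plants that is closed under series connection with LTI blocks.
\end{corollary}

A nonlinear decoder changes only the last block.

\begin{theorem}\label{thm:dec}
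Theorem~\ref{thm:main} remains true if (i) asks for decoded embeddings and $Q$ is a block-oriented polynomial system followed by a globally defined real analytic static map.
\end{theorem}

For many physical models, no actuator has to be varied. Consider
\begin{equation}\label{eq:class}
\dot q=f_1(q,\eta),\qquad \dot\eta=f_2(q,\eta)+S(q)u,\qquad y=h(q,\eta),
\end{equation}
where $S$ is smooth and $f_1,f_2,h$ are polynomials in $\eta$ with coefficients that are smooth in $q$. This class contains mechanical systems, where $\eta$ is the velocity. It contains smooth input-affine plants behind any strictly proper LTI actuator, where $\eta$ is the actuator state. With $q$ absent, it contains polynomial networks with arbitrary feedback loops and additive inputs.

\begin{theorem}\label{thm:single}
Assume that the solution of \eqref{eq:class} from a fixed initial state exists for all $t\ge0$ under every $\R^m$-valued input. The system has the response of a block-oriented polynomial system if and only if it satisfies \eqref{eq:growth} for some $\omega$ and has an exact finite Koopman embedding with $\U=\R^m$. If the data in \eqref{eq:class} are analytic, an embedding with any $\U$ suffices.
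\end{theorem}

Uniform bounded-input bounded-output stability is the case $\omega=0$ of \eqref{eq:growth}. Thus a stable feedback network of the form \eqref{eq:class} is embeddable exactly when a feedback-free polynomial network has the same response.

\begin{corollary}\label{cor:mech}
Let $h$ be smooth with $|h(q)|\le c(1+|q|)$ on $\R^k$, and let $y=h(q)$. Each of the following smooth systems has an exact finite Koopman embedding with $\U=\R^m$ only if its response $u\mapsto y$ is affine:
\begin{enumerate}
\item[(a)] a mechanical system $\mathsf M(q)\ddot q+\mathsf c(q,\dot q)+\mathsf D(q)\dot q+\nabla\mathsf V(q)=\mathsf S(q)u$, where $\mathsf M$ is uniformly positive definite, $\mathsf c$ is its Coriolis term, $\mathsf D\succeq0$, $\mathsf V$ is bounded below, and $\mathsf S$ is bounded;
\item[(b)] a plant $\dot q=f(q)+\mathsf S(q)v$ with $|f(q)|\le c(1+|q|)$ and bounded $\mathsf S$, behind any strictly proper LTI actuator.
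\end{enumerate}
For analytic data, the same holds with any $\U$.
\end{corollary}

The proofs of the first two theorems have three steps. We remove the actuator from each embedding and obtain one model of the plant on a Lie group. We then use $n+1$ bandwidths to show that the group is solvable. Finally, two bandwidths show that the model is polynomial in the input and that the input does not enter its diagonal.

\subsection{Reducing an embedding to a bilinear one}
\begin{lemma}\label{lem:bil}
If $\Sigma_\lambda$, or a forward complete system \eqref{eq:class}, has an exact finite Koopman embedding, then it has a minimal one in which $\mathcal A$ is affine and $\mathcal C$ is constant.
\end{lemma}
\begin{proof}
Pass to the minimal subquotient, see (F4) in Appendix~\ref{sec:facts}. Let $\Phi,\Phi'$ range over the transition matrices of piecewise constant inputs. The vectors $\Phi z_0$ span the state space and the rows of $\mathcal C(u)\Phi'$ span its dual. Since $y(T)$ does not depend on $u(T)$, the matrix $\mathcal C(u)$ is a constant $C$.

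Now switch rapidly between two values $u$ and $u'$ with duty ratio $\theta$, during an interval of length $t$. The output of the system converges to its output for the value $\theta u+(1-\theta)u'$. The Lie--Trotter formula gives
\[
C\Phi' e^{t(\theta\mathcal A(u)+(1-\theta)\mathcal A(u'))}\Phi z_0=C\Phi' e^{t\mathcal A(\theta u+(1-\theta)u')}\Phi z_0 .
\]
By minimality the two exponentials agree for all $t\geq 0$, so $\mathcal A$ is affine.
\end{proof}

\subsection{Removing the actuator from an embedding}\label{sec:remove}
By Lemma~\ref{lem:bil}, both kinds of embedding of $\Sigma_\lambda$ can be taken in the form \eqref{eq:dec}. By continuity they are then valid for all inputs. Rescale $B$ so that $\dot z=(A+\lambda u\cdot B)z$. Let $G$ be the simply connected Lie group whose Lie algebra is generated by $A,B_1,\dots,B_m$, and put $F(g)=\Psi(gz_0)$. Using matrix notation on Lie groups and $\lambda u=\lambda v+\dot v$, we obtain
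\begin{equation}\label{eq:group}
\dot g=(A+\lambda v\cdot B+\dot v\cdot B)g,\qquad g(0)=I,\qquad y=F(g).
\end{equation}

Given a family of analytic functions on a simply connected group, call a Lie algebra element $X$ \emph{null} if
\[
\frac{d}{ds}\Big|_{s=0}F(g'e^{sX}g)=0\qquad\text{for all }g,g'\text{ and all }F\text{ in the family}.
\]
Equivalently, $F(g'e^{sX}g)$ is always independent of $s$. The null elements form a subspace invariant under conjugation, hence an ideal. By (F1), the functions descend to the simply connected quotient group, where no nonzero element is null.

\begin{lemma}\label{lem:comm}
Under Assumption~\ref{as:plant}, every $[B_i,B_j]$ is null for $F$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:comm}.
\end{proof}

Divide by the null ideal, call the resulting Lie algebra $\fg_\lambda$, and keep the names $A,B_i,F$. The $B_i$ now commute. For a minimal embedding with linear output, the null ideal is already zero, so the matrices $B_i$ themselves commute. The substitution $\gamma=e^{-v\cdot B}g$ removes $\dot v$ from \eqref{eq:group}:
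\begin{equation}\label{eq:gauge}
\begin{gathered}
\dot\gamma=\Theta_\lambda(v)\gamma,\qquad \gamma(0)=I,\qquad y=F^\lambda_v(\gamma),\\
\Theta_\lambda(v)=e^{-v\cdot B}Ae^{v\cdot B}+\lambda v\cdot B,\qquad F^\lambda_v(\gamma)=F(e^{v\cdot B}\gamma).
\end{gathered}
\end{equation}
Differentiating with respect to $v_i$ gives the identity on which the comparison of actuators rests:
\begin{equation}\label{eq:lax}
\partial_i\Theta_\lambda(v)=[\Theta_\lambda(v),B_i]+\lambda B_i .
\end{equation}
Let $\fh_\lambda\subseteq\fg_\lambda$ be generated by the $\Theta_\lambda(v)$, $v\in\R^m$. We regard \eqref{eq:gauge} as a system on the simply connected group $H_\lambda$ of $\fh_\lambda$. It is defined for all $\R^m$-valued inputs, and it reproduces the plant on those delivered by the actuator $\lambda$.

\begin{lemma}\label{lem:common}
Suppose that $\Sigma_\lambda$ has a decoded embedding for each $\lambda\in\Lambda$. After division by the null ideals of the families $\{F^\lambda_v\}_{v\in\R^m}$, the systems \eqref{eq:gauge} are all isomorphic to one system
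\begin{equation}\label{eq:common}
\dot\gamma=\Theta(v)\gamma,\qquad \gamma(0)=I,\qquad y=F_v(\gamma)
\end{equation}
on a simply connected group $H$ with Lie algebra $\fh$.

If the embeddings are minimal with linear outputs $Cz$, then the triples $(\Theta_\lambda(v),Ce^{v\cdot B},z_0)$ also have a common minimal subquotient $(M(v),C(v),w_0)$, and $\Theta(v)\mapsto M(v)$ defines a representation of $\fh$.
\end{lemma}
\begin{proof}
Let $\lambda,\mu\in\Lambda$, and let $v:[0,T]\to\R^m$ be $C^1$ with $v(0)=0$. Both actuators deliver $sv$ when $|s|$ is small, so the two systems \eqref{eq:gauge} then have the same output at time $T$. These outputs are analytic in $s\in\R$ and therefore agree at $s=1$. By approximation, the two systems agree on all $\R^m$-valued inputs.

Let $\mathfrak d\subseteq\fh_\lambda\times\fh_\mu$ be generated by the pairs $(\Theta_\lambda(v),\Theta_\mu(v))$, and let $D$ be its connected subgroup. Piecewise constant inputs and (F2) give $F^\lambda_v(\gamma)=F^\mu_v(\gamma')$ for all $v$ and all $(\gamma,\gamma')\in D$. The group $D$ projects onto both factors. Hence, for $(X,X')\in\mathfrak d$, the element $X$ is null if and only if $X'$ is null. Modulo the null ideals, $\mathfrak d$ is thus the graph of an isomorphism, which integrates to the required isomorphism of systems.

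For linear outputs, differentiate the common response to a piecewise constant input with respect to the durations of the pieces. This shows that $Ce^{v_0\cdot B}\Theta_\lambda(v_1)\cdots\Theta_\lambda(v_k)z_0$ is independent of $\lambda$, and (F4) gives the common minimal subquotient. On it, a null element $X\in\fh_\lambda$ satisfies $C(v)\gamma'X\gamma w_0=0$ for all $v,\gamma,\gamma'$. By minimality, $X$ acts as zero.
\end{proof}

\subsection{Comparing \texorpdfstring{$n+1$}{n+1} actuators}
The order of the plant enters only through the next lemma.

\begin{lemma}\label{lem:dim}
The Lie algebra $\fh$ is isomorphic to a Lie algebra of analytic vector fields on a connected manifold of dimension at most $n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

\begin{proposition}\label{prop:solv}
If $\Lambda$ has at least $n+1$ elements, then $\fh$ is solvable.
\end{proposition}
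\begin{proof}
Suppose not. By Levi's theorem, the complexification $\fh_\C$ contains a simple subalgebra $\fs$ and has a surjective homomorphism onto $\fs$. Let $a(v)\in\fs$ be the image of $\Theta(v)$. These elements generate $\fs$. We fix $i$ and prove that $\partial_ia=0$. Since $i$ is arbitrary, $\fs$ is then generated by one element, which is impossible.

\medskip\noindent\textbf{Step 1: transferring \eqref{eq:lax} to $\fs$.}
Fix $\lambda\in\Lambda$. Let $\fj$ be the ideal of $\fh_\lambda$ generated by all $\partial_l\Theta_\lambda(v)$. It has codimension at most one. We claim that $[B_k,\fj]\subseteq\fj$ for every $k$. For the generators, \eqref{eq:lax} gives $[\partial_l\Theta_\lambda,B_k]=\partial_k\partial_l\Theta_\lambda\in\fj$. If $X$ and $[B_k,X]$ belong to $\fj$, then so does
\[
[B_k,[\Theta_\lambda(v),X]]=[\lambda B_k-\partial_k\Theta_\lambda(v),X]+[\Theta_\lambda(v),[B_k,X]].
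\]
The claim follows by induction on the length of brackets. Since $A=\Theta_\lambda(0)$, it follows that $\fj$ is an ideal of $\fg_\lambda$.

Let $\pi:(\fh_\lambda)_\C\to\fs$ be the composite surjection. The ideal $\pi(\fj_\C)$ has codimension at most one in $\fs$, so it equals $\fs$. Every derivation of $\fj_\C$ preserves $\ker\pi\cap\fj_\C$. Indeed, this kernel contains the radical of $\fj_\C$, which derivations preserve, and all derivations of the semisimple quotient are inner. Hence the adjoint action on $\fj_\C$ induces a homomorphism $\fg_\lambda\to\operatorname{Der}\fs\cong\fs$, which agrees with $\pi$ on $\fh_\lambda$. If $b_\lambda$ is the image of $B_i$, then
\begin{equation}\label{eq:laxs}
\partial_ia(v)=[a(v),b_\lambda]+\lambda b_\lambda\qquad\text{for all }v\in\R^m,\ \lambda\in\Lambda .
\end{equation}
The left side does not depend on $\lambda$.

\medskip\noindent\textbf{Step 2: the elements $b_\lambda$ commute.}
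Differentiate \eqref{eq:laxs} for $\lambda$, substitute \eqref{eq:laxs} for $\mu$, and then exchange the roles:
\[
[[a,b_\mu]+\mu b_\mu,b_\lambda]=\partial_i^2a=[[a,b_\lambda]+\lambda b_\lambda,b_\mu].
\]
By the Jacobi identity, $E=[b_\lambda,b_\mu]$ satisfies $[a(v),E]=-(\lambda+\mu)E$ for all $v$. Thus $\C E$ is an ideal of $\fs$, and $E=0$.

\medskip\noindent\textbf{Step 3: divided differences.}
Choose distinct $\lambda_0,\dots,\lambda_n\in\Lambda$ and put $c_k=\prod_{j\ne k}(\lambda_k-\lambda_j)^{-1}$. Then $\sum_kc_k\lambda_k^l=0$ for $0\le l<n$. The elements
\[
K_l=\sum_{k=0}^nc_k(-\lambda_k)^l\,b_{\lambda_k},\qquad l=0,\dots,n,
\]
commute by Step 2. In their brackets with $a(v)$, the terms $\partial_ia$ from \eqref{eq:laxs} cancel:
\begin{equation}\label{eq:chain}
[a(v),K_l]=K_{l+1}\qquad\text{for all }v\text{ and }0\le l<n.
\end{equation}

\medskip\noindent\textbf{Step 4: $K_0=0$.}
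This step adapts the commuting-frame argument of state-space linearization \cite{Krener73}. By Lemma~\ref{lem:dim}, we may regard $\fs$ as a Lie algebra of germs of complex-valued analytic vector fields in at most $n$ variables. Let $\K$ be the field of fractions of the analytic function germs. Vector fields with coefficients in $\K$ form a $\K$-space of dimension at most $n$.

Suppose that $K_0\neq0$. Then, for some $l<n$, the fields $K_0,\dots,K_l$ are independent over $\K$ and $K_{l+1}=\sum_{j\le l}\varphi_jK_j$. Put
\[
\K_0=\{\varphi\in\K: K_0\varphi=\dots=K_l\varphi=0\},\qquad \mathfrak a=\K_0K_0+\dots+\K_0K_l .
\]
The Lie algebra $\mathfrak a$ is abelian. Since $K_{l+1}$ commutes with $K_0,\dots,K_l$, each $\varphi_j$ lies in $\K_0$, so $K_{l+1}\in\mathfrak a$. For $\varphi\in\K_0$ and $j\le l$, \eqref{eq:chain} gives $K_j(a(v)\varphi)=-K_{j+1}\varphi=0$. Therefore $a(v)\varphi\in\K_0$, and
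\[
[a(v),\varphi K_j]=(a(v)\varphi)K_j+\varphi K_{j+1}\in\mathfrak a .
\]
Thus $\mathfrak a\cap\fs$ is a nonzero abelian ideal of $\fs$, a contradiction.

So $K_0=0$, and \eqref{eq:chain} gives $K_1=\dots=K_n=0$. Vandermonde matrices are invertible, so every $b_{\lambda_k}$ vanishes. Now \eqref{eq:laxs} gives $\partial_ia=0$.
\end{proof}

\subsection{Comparing two actuators}
The matrices in \eqref{eq:gauge} may contain exponential and trigonometric functions of $v$. These terms are compatible with at most one bandwidth.

\begin{lemma}\label{lem:two}
Let $(M(v),C(v))$, $v\in\R^m$, be an observable pair on a complex space $V$. Suppose that, for two distinct values of $\lambda$, it is a subquotient of a pair
\begin{equation}\label{eq:pair}
\big(e^{-v\cdot B}Ae^{v\cdot B}+\lambda v\cdot B,\ \ c(v)e^{v\cdot B}\big)
\end{equation}
on a finite-dimensional space $Z$. Here the $B_i$ commute, $c$ is polynomial, and $Z,A,B,c$ may depend on $\lambda$. Then $M$ and $C$ are polynomial, and for each $v$ the eigenvalues of $M(sv)$ are $o(s)$ as $s\to\infty$.
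\end{lemma}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{corollary}\label{cor:diag}
If, in addition, the $M(v)$ generate a solvable Lie algebra, then in some basis they are upper triangular with a diagonal independent of $v$.
\end{corollary}
\begin{proof}
Lie's theorem gives the triangular form. Each diagonal entry is a polynomial in $v$ that grows sublinearly on every ray, so it is constant.
\end{proof}

\subsection{Proving the main results}
\subsubsection{Proof of Theorem~\ref{thm:main}}
If (ii) holds, then $Q_\lambda$ is block-oriented polynomial, and \cite[Theorem 3.1]{ITS} gives (i).

Assume (i). Lemmas~\ref{lem:bil} and \ref{lem:common} give a minimal model $\dot w=M(v)w$, $y=C(v)w$ that reproduces the plant on every input delivered by an actuator in $\Lambda$. Its complexification satisfies the hypothesis of Lemma~\ref{lem:two} with constant $c$, so $M$ and $C$ are polynomial. The $M(v)$ generate a quotient of $\fh$, which is solvable by Proposition~\ref{prop:solv}. Corollary~\ref{cor:diag} and Lemma~\ref{lem:casc} show that the model is a block-oriented polynomial system $Q$. This proves (ii).

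Finally, let $\U=\R^m$ or let $\Lambda$ be unbounded. Then every $C^1$ input on $[0,T]$ with $v(0)=0$ is delivered by some actuator in $\Lambda$. Such inputs approximate any input almost everywhere and at time $T>0$, within a compact subset of $\U$. The last assertion follows by continuity. \qed

\subsubsection{Proof of Theorem~\ref{thm:dec}}
For sufficiency, embed the polynomial part of $Q_\lambda$ by \cite{ITS}, make the embedding bilinear by Lemma~\ref{lem:bil}, and include the static map in the decoder.

For necessity, we apply Lemma~\ref{lem:two} to the coadjoint representation $\rho(X)\zeta=-\zeta\circ\ad X$. On $V=\fh_\C^*$, put
\[
M(v)=\rho(\Theta(v)),\qquad C(v)\zeta=\zeta(\Theta(v)).
\]
This pair is observable because the iterated brackets of the $\Theta(v)$ span $\fh$. Since $\fh$ is a quotient of the subalgebra $\fh_\lambda\subseteq\fg_\lambda$, the pair is a subquotient of the pair defined in the same way by $\Theta_\lambda$ on $Z=(\fg_\lambda)_\C^*$. The latter has the form \eqref{eq:pair}, with the operators $\rho(A),\rho(B_i)$ and with $c(v)\zeta=\zeta(A+\lambda v\cdot B)$. Indeed, $\Theta_\lambda(v)=e^{-\ad (v\cdot B)}(A+\lambda v\cdot B)$.

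Lemma~\ref{lem:two} shows that $\Theta$ is polynomial. Write $\Theta_0=\Theta(0)$. By Proposition~\ref{prop:solv} and Corollary~\ref{cor:diag}, there is a basis of $\fh_\C$ in which $\ad\fh$ is triangular and every $\ad(\Theta(v)-\Theta_0)$ is strictly triangular. Hence the ideal $\fn$ generated by the differences $\Theta(v)-\Theta_0$ is nilpotent.

Let $\beta(s)=s/(e^s-1)$, and consider on $\fn$ the equation
\begin{equation}\label{eq:xi}
\dot\xi=[\Theta_0,\xi]+\beta(\ad\xi)\big(\Theta(v)-\Theta_0\big),\qquad\xi(0)=0 .
\end{equation}
The series for $\beta(\ad\xi)$ terminates, so the right side is polynomial. Split $\xi$ into components $\xi_1,\xi_2,\dots$ along the lower central series of $\fn$, which $\ad\Theta_0$ preserves. The $j$th component of the last term depends only on $v,\xi_1,\dots,\xi_{j-1}$. Thus \eqref{eq:xi} has the form \eqref{eq:casc}. For $\gamma=e^{\xi}e^{t\Theta_0}$, the formula for the derivative of the exponential map gives
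\[
\dot\gamma\gamma^{-1}=\Theta_0+\beta(\ad\xi)^{-1}\big(\dot\xi-[\Theta_0,\xi]\big)=\Theta(v).
\]
So $\gamma$ solves \eqref{eq:common}, and $y=F_v(e^{\xi}e^{t\Theta_0})$ is a globally defined analytic function of $(v,\xi,t)$. This triple is the output of a block-oriented polynomial system, since $t$ is produced by an integrator with constant input. The last assertion follows as in Theorem~\ref{thm:main}. \qed

\subsubsection{Proof of Theorem~\ref{thm:single}}
Block-oriented polynomial systems are embeddable and satisfy \eqref{eq:growth}, so only the other direction needs a proof. By Lemma~\ref{lem:bil}, take a minimal embedding $\dot z=(B_0+u\cdot B)z$, $y=Cz$. Suppose that the data are analytic and that the embedding is known only on $\U$. For any piecewise constant $\R^m$-valued $u$, the outputs of the system and the model under $su$ are analytic in $s\in\R$ and agree for small $s$. Hence we may take $\U=\R^m$ in all cases.

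Let $L_0$ be the Lie derivative along the drift of \eqref{eq:class}, and $L_1,\dots,L_m$ those along the input fields. Differentiation with respect to the switching durations gives
\[
CB_{i_1}\cdots B_{i_k}z_0=(L_{i_k}\cdots L_{i_1}h)(q(0),\eta(0)).
\]
Each function $L_{i_k}\cdots L_{i_1}h$ is polynomial in $\eta$, and $L_i$ lowers its degree when $i\ge1$. By minimality, $CB_{i_1}\cdots B_{i_k}B_i^l=0$ for large $l$. The rows of finitely many products $CB_{i_1}\cdots B_{i_k}$ span the dual space, so $B_1,\dots,B_m$ are nilpotent.

Let $\Phi$ be the transition matrix of a piecewise constant input of duration $T$. By minimality, the entries of $\Phi^k$ are fixed linear combinations of finitely many outputs $C\Phi'\Phi^k\Phi''z_0$. The corresponding inputs are bounded independently of $k$. Thus \eqref{eq:growth} gives $\|\Phi^k\|=O(e^{\omega kT})$, and the spectral radius of $\Phi$ is at most $e^{\omega T}$, whatever the amplitude of the input. Append a pulse of area $s$ in channel $i\ge1$ and let its duration tend to zero. It follows that $e^{sB_i}\Phi$ has spectral radius at most $e^{\omega T}$ for every $s\in\R$.

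We finish with a trace argument of Kolchin's type \cite{RR}. On any composition factor of $\C^N$ under $B_0,\dots,B_m$, the function $s\mapsto\tr(e^{sB_i}\Phi)$ is a bounded polynomial. Hence $\tr(B_i\Phi)=0$. By Burnside's theorem, the matrices $\Phi$ span all operators on the factor. Thus $B_1,\dots,B_m$ vanish on each factor, and each factor is one dimensional. Lemma~\ref{lem:casc} applies. \qed

\subsubsection{Proof of Corollary~\ref{cor:mech}}
Both systems have the form \eqref{eq:class}. Let $|u|\le R$. In case (a), the energy $E=\frac12\dot q^\top\mathsf M\dot q+\mathsf V-\inf\mathsf V+1$ satisfies $\dot E\le c_1R\sqrt E$. Hence $|\dot q(t)|\le c_2(1+Rt)$ and $|y(t)|\le c_3(1+R)(1+t)^2$. In case (b), Gronwall's inequality bounds the state and the output by $c_4(1+R)e^{\omega t}$, with $\omega$ independent of $R$. In both cases the system is forward complete and satisfies \eqref{eq:growth}.

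If an embedding exists, Theorem~\ref{thm:single} shows that $y(T)$ is a polynomial in the values of a piecewise constant input. It grows at most linearly in these values, so it is affine. Continuity extends this to all inputs. \qed

\section{Examples}\label{sec:ex}
The first example shows that the number of actuators in Theorem~\ref{thm:main} must grow with the plant order. The second concerns the hypotheses of Theorem~\ref{thm:single}, and the third applies the results to two standard plants. Unless stated otherwise, $\U=\R^m$.

\subsection{A plant with prescribed exceptional bandwidths}\label{sec:sharp}
Choose distinct $\lambda_1,\dots,\lambda_r>0$ and let $n=2r+1$. Let $A$ be the shift with $Ae_k=e_{k+1}$ for $k<n$ and $Ae_n=0$. Put $K=e_1e_n^\top$, $\chi(s)=\prod_k(s+\lambda_k)$, and $W=\chi(\ad A)K$. Consider
\begin{equation}\label{eq:ex}
\dot x=(A+vW)x,\qquad y=x,\qquad x_0=e_n .
\end{equation}

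Since $KA^lK=0$ for $l\le n-2$, the matrices $K_j=(\ad A)^jK$ satisfy $K_iK_j=0$ for $i+j\le2r-1$. Fix $\lambda=\lambda_k$ and put $B=\prod_{j\ne k}(\ad A+\lambda_j)K$. Then $W=[A,B]+\lambda B$ and $B^2=BW=0$. With $z=(I+vB)x$ and $\tilde z=vz$, substitution of \eqref{eq:lag} gives
\[
\dot z=(A+\lambda uB)z,\qquad \dot{\tilde z}=\lambda uz+(A-\lambda I+\lambda uB)\tilde z,\qquad y=z-B\tilde z .
\]
So the plant is embeddable behind each of the $r$ chosen actuators.

Its response is not block-oriented polynomial. Every nonzero $A$-invariant subspace contains $e_n$, and $We_n=\chi(A)e_1$ is a cyclic vector of $A$ because $\chi(0)\ne0$. Thus $A$ and $W$ act irreducibly. If the response had degree at most $d$ in the input, every product of $A$ and $W$ with more than $d$ factors $W$ would annihilate $x_0$, and hence all of $\R^n$. The ideal generated by $W$ would be nilpotent, and irreducibility would force $W=0$, which is false.

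For odd $n$, the number $n+1$ in Theorem~\ref{thm:main} therefore cannot be replaced by a number below $(n+1)/2$. For $n=1$ it is optimal: the plant $\dot x=\lambda_1vx$, $y=e^vx$, $x_0=1$ is not polynomial in $v$, yet it satisfies $\dot y=\lambda_1uy$ behind the actuator $\lambda_1$.

\subsection{The hypotheses of Theorem~\ref{thm:single}}
For $r=1$, the plant \eqref{eq:ex} behind its exceptional actuator is the polynomial feedback network
\[
\dot v=\lambda(u-v),\qquad\dot x_1=v(\lambda x_3-x_2),\qquad\dot x_2=x_1+vx_3,\qquad\dot x_3=x_2 .
\]
It has the form \eqref{eq:class} and is embeddable. However, $\dddot x_3=\lambda ux_3$, so a constant input $u>0$ produces the growth rate $(\lambda u)^{1/3}$. Hence \eqref{eq:growth} does not follow from embeddability and cannot be omitted.

The polynomial dependence on $\eta$ is also needed. Take $q\in\C\cong\R^2$ and
\[
\dot\eta=u,\qquad\dot q=-q+e^{-\mathrm i\eta},\qquad y=e^{\mathrm i\eta}q,\qquad q(0)=0,\quad\eta(0)=0.
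\]
Then $\dot y=(-1+\mathrm iu)y+1$, which is an embedding. The output depends on $u$ and satisfies $|y|\le1$ for every input, so it is not polynomial in $u$.

\subsection{The unicycle and the pendulum}
The unicycle $\dot q_1=v_1\cos q_3$, $\dot q_2=v_1\sin q_3$, $\dot q_3=v_2$ with output $(q_1,q_2)$ has the familiar bilinear embedding $z=(q_1,q_2,\cos q_3,\sin q_3)$. Start it at the origin behind an actuator \eqref{eq:lag}. Then $q_2$ vanishes if either input channel is zero, but not in general, so the response is not affine. By Corollary~\ref{cor:mech}(b), there is no exact finite Koopman embedding for any bandwidth, however small $\U$ is.

For the pendulum $\ddot q+d\dot q+\sin q=u$ with $d\ge0$ and $y=q$, started at rest at the origin, the response is not affine. Otherwise $2q$ would be the response to $2u$, which would require $\sin 2q=2\sin q$ along every trajectory. Corollary~\ref{cor:mech}(a) excludes an exact finite Koopman embedding for every $\U$.

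\section{Conclusions}\label{sec:con}
Under Assumption~\ref{as:plant}, a plant is exactly embeddable behind every first-order actuator if and only if its response is block-oriented polynomial. For unconstrained inputs, every other plant of order $n$ is embeddable for at most $n$ bandwidths. The restrictions in \cite{ITS} to polynomial blocks and feedback-free networks thus belong to the problem: any loop or non-polynomial block that is compatible with all actuators can be eliminated without changing the response. With bilinear lifted dynamics, analytic decoders add only a static output map. For the class \eqref{eq:class}, a growth bound replaces the variation of the actuator.

These results concern exact responses from a given initial state, and they do not limit the accuracy of approximate Koopman models. For odd $n>1$, the smallest sufficient number of bandwidths lies between $(n+1)/2$ and $n+1$. Its exact value remains open.

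\appendix
\section{Lemmas and proofs}\label{sec:app}
\subsection{Standard facts}\label{sec:facts}
\begin{enumerate}
\item[(F1)] The following facts on finite-dimensional Lie algebras are in \cite[Chapter 3]{Var}. A finite-dimensional complex representation of a solvable Lie algebra is triangular in some basis (Lie). A Lie algebra is the semidirect sum of its radical and a semisimple subalgebra (Levi). Derivations preserve the radical, and those of a semisimple algebra are inner. In a simply connected Lie group, the connected subgroup belonging to an ideal is closed, and the quotient is simply connected.
\item[(F2)] Let elements $X_\alpha$ generate the Lie algebra of a connected group. An analytic function that vanishes on all products $e^{t_1X_{\alpha_1}}\cdots e^{t_kX_{\alpha_k}}$ with $t_j>0$ vanishes identically. Indeed, it vanishes for all real $t_j$ by analyticity, and those products exhaust the group.
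\item[(F3)] If the vector fields of a smooth control system and their iterated brackets span every tangent space, then the set reachable from any point by piecewise constant inputs has nonempty interior \cite{Krener74}.
\item[(F4)] Every triple $(M,C,w_0)$ has a minimal subquotient with the same response, obtained by restricting to the reachable span and dividing by its unobservable part. Two minimal triples with the same products $C(v_0)M(v_1)\cdots M(v_k)w_0$ are isomorphic. The isomorphism sends each $M(v_1)\cdots M(v_k)w_0$ to its counterpart, and it is well defined by observability.
\item[(F5)] A unital algebra of complex matrices that acts irreducibly is the full matrix algebra (Burnside, see \cite{RR}).
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:comm}}\label{app:comm}
By (F2), it suffices to check the definition of a null element when $g$ and $g'$ are generated by piecewise constant inputs.

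\medskip\noindent\textbf{Case $\U=\R^m$.}
Apply an input that generates $g$ on $[0,\tau]$ and $g'$ on $[\tau,T]$. To the resulting signal $v$, add a closed square path with sides $se_i,se_j,-se_i,-se_j$, traversed during $[\tau,\tau+\varepsilon]$. The actuator delivers the modified signal. As $\varepsilon\to0$, the plant output at time $T$ tends to its unperturbed value. Taking the same limit in \eqref{eq:group} gives
\[
F\big(g'e^{-sB_j}e^{-sB_i}e^{sB_j}e^{sB_i}g\big)=F(g'g).
\]
The coefficient of $s^2$ yields the claim.

\medskip\noindent\textbf{Case $f,h\in C^1$.}
Fix a piecewise constant input $u$ on $[0,T]$ with trajectory $g(t)$, and put
\[
\ell_t(X)=\frac{d}{ds}\Big|_{s=0}F\big(g(T)g(t)^{-1}e^{sX}g(t)\big).
\]
This is continuous in $t$, and $\dot\ell_t(X)=\ell_t([X,A+\lambda u(t)\cdot B])$ between switching times. Perturb $v$ to $v+\varepsilon\sigma e_i$, where $\sigma$ is smooth with compact support in $(0,T)$. The actuator delivers this signal for small $\varepsilon$. By \eqref{eq:group} and integration by parts, the derivative of $y(T)$ at $\varepsilon=0$ is
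\[
\int_0^T\ell_t(B_i)(\dot\sigma+\lambda\sigma)\,dt=\int_0^T\ell_t\big(\lambda B_i-[B_i,A+\lambda u(t)\cdot B]\big)\,\sigma(t)\,dt .
\]
By the variational equation of \eqref{eq:plant}, the same derivative equals $\int_0^T\kappa(t)\sigma(t)\,dt$. The kernel $\kappa$ is continuous, because $x$ and $v$ are continuous. Hence the kernel in the display has no jumps. If $u$ jumps at time $\tau$ by a nonzero multiple of $e_j$, this gives $\ell_\tau([B_i,B_j])=0$.

Finally, insert two short constant pieces with such a jump between the inputs generating $g$ and $g'$, and let their durations tend to zero. \qed

\subsection{Proof of Lemma~\ref{lem:dim}}\label{app:dim}
As in minimal realization theory \cite{HK}, we identify indistinguishable states. The set
\[
P=\{\delta\in H:F_v(\gamma\delta)=F_v(\gamma)\text{ for all }v\in\R^m,\ \gamma\in H\}
\]
is a closed subgroup. If $X\in\fh$ induces the zero vector field on $H/P$, then $\gamma^{-1}e^{sX}\gamma\in P$ for all $\gamma$ and $s$. Then $X$ is null, so $X=0$. It remains to show that $d=\dim H/P$ is at most $n$.

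Fix $\lambda\in\Lambda$ and consider the system
\[
\dot v=\lambda(u-v),\qquad\dot\gamma=\Theta(v)\gamma
\]
on $\R^m\times H$. The module generated by its Lie algebra over the analytic functions is closed under brackets and contains each $\partial/\partial v_i$. It therefore contains the field $\Theta(v)\gamma$, its derivatives in $v$, and their brackets. At any $v$, the derivatives of $\Theta$ of all orders, including order zero, generate $\fh$ by analyticity. So (F3) applies. There are thus a point $v^*\in\U$ and a nonempty open set $O\subseteq H$ such that $\{v^*\}\times O$ is reachable from $(0,I)$. Likewise, the set $\mathcal T$ reachable from $(v^*,I)$ has nonempty interior.

For $(v,\gamma')\in\mathcal T$, put $\phi_{v,\gamma'}(\gamma)=F_v(\gamma'\gamma)$, and fix $\gamma^*\in O$. Suppose that all these functions have zero derivative along $\gamma^*e^{sX}$ at $s=0$. By analyticity, the same holds for all $(v,\gamma')\in\R^m\times H$, so $X$ belongs to the Lie algebra of $P$. Consequently, $d$ scalar components of these functions have independent differentials at $\gamma^*$. They map $O$ onto a set with nonempty interior in $\R^d$.

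For each $\gamma\in O$, choose an input that reaches $(v^*,\gamma)$, and let $x(\gamma)\in\R^n$ be the plant state at that moment. Continue with a fixed input that leads from $(v^*,I)$ to $(v,\gamma')$. The final output is $\phi_{v,\gamma'}(\gamma)$. By Assumption~\ref{as:plant}, it is also a locally Lipschitz function of $x(\gamma)$. Hence a locally Lipschitz image of a subset of $\R^n$ has nonempty interior in $\R^d$. Such images have Hausdorff dimension at most $n$, so $d\le n$. \qed

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}
Fix one of the two values of $\lambda$, and denote the pair \eqref{eq:pair} by $(\tilde M,\tilde C)$. Let $Z=\bigoplus_\nu Z_\nu$, $\nu\in\C^m$, be the decomposition into joint generalized eigenspaces of the $B_i$. Then
\[
\tilde M(v)=\sum_\alpha e^{\alpha\cdot v}\tilde M_\alpha(v),\qquad \tilde C(v)=\sum_\mu e^{\mu\cdot v}\tilde C_\mu(v),
\]
where the sums are finite and the coefficients are polynomial. Moreover, $\tilde M_\alpha(v)Z_\nu\subseteq Z_{\nu-\alpha}$, and $\tilde C_\mu(v)$ vanishes on $Z_\nu$ for $\nu\ne\mu$.

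Distinct exponentials are linearly independent over the polynomials. Hence the coefficients respect the subspaces defining the subquotient, and they induce expansions $M=\sum e^{\alpha\cdot v}M_\alpha$ and $C=\sum e^{\mu\cdot v}C_\mu$ on $V$. These expansions are unique, so they do not depend on $\lambda$.

Let $E_\nu\subseteq V^*$ be spanned by the rows of all products
\[
C_\mu(v_0)M_{\alpha_1}(v_1)\cdots M_{\alpha_k}(v_k)\qquad\text{with }\mu+\alpha_1+\dots+\alpha_k=\nu .
\]
These spaces do not depend on $\lambda$ either. They satisfy $E_\nu M_\alpha(v)\subseteq E_{\nu+\alpha}$, and their sum is $V^*$ by observability. Define $\tilde E_\nu\subseteq Z^*$ in the same way. Its elements vanish on every summand other than $Z_\nu$. Passing to the subquotient maps $\tilde E_\nu$ onto $E_\nu$ and intertwines $\tilde M_0(v)$ with $M_0(v)$. Therefore every eigenvalue of $M_0(v)$ on $E_\nu$ is an eigenvalue of $\tilde M_0(v)$ on $Z_\nu$.

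On $Z_\nu$, write $B_i=\nu_iI+N_i$ with commuting nilpotent $N_i$, and let $A_{\nu\nu}$ be the corresponding diagonal block of $A$. Then
\[
\tilde M_0(v)|_{Z_\nu}=e^{-v\cdot N}\big(A_{\nu\nu}+\lambda v\cdot N\big)e^{v\cdot N}+\lambda(\nu\cdot v)I .
\]
As $s\to\infty$, the matrix $A_{\nu\nu}/s+\lambda v\cdot N$ tends to a nilpotent matrix. Hence
\begin{equation}\label{eq:slope}
\text{all eigenvalues of }s^{-1}M_0(sv)\text{ on }E_\nu\text{ tend to }\lambda\,\nu\cdot v .
\end{equation}
The operator in \eqref{eq:slope} does not depend on $\lambda$, and the statement holds for two values of $\lambda$ and every $v\in\R^m$. So $E_\nu=0$ for $\nu\ne0$, and $E_0=V^*$.

The rows of $C_\mu$ lie in $E_\mu$, and $V^*M_\alpha(v)\subseteq E_\alpha$. Thus $C=C_0$ and $M=M_0$ are polynomial. The assertion about eigenvalues is \eqref{eq:slope} with $\nu=0$. \qed

\begin{thebibliography}{99}
\bibitem{Brockett} R.~W. Brockett, \emph{Volterra series and geometric control theory}, Automatica, 12 (1976), pp.~167--176.
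\bibitem{Crouch} P.~E. Crouch, \emph{Dynamical realizations of finite Volterra series}, SIAM J. Control Optim., 19 (1981), pp.~177--202.
\bibitem{Deka} S.~A. Deka, \emph{Differential geometric conditions for Koopman linearizability of control-affine systems}, arXiv:2606.13577, 2026.
\bibitem{Ferfera} A.~Ferfera, \emph{Combinatoire du mono\"ide libre et composition de certains syst\`emes non lin\'eaires}, Ast\'erisque, 75--76 (1980), pp.~87--93.
\bibitem{FK} M.~Fliess and I.~Kupka, \emph{A finiteness criterion for nonlinear input-output differential systems}, SIAM J. Control Optim., 21 (1983), pp.~721--728.
\bibitem{FW} M.~I. Freedman and J.~C. Willems, \emph{Smooth representation of systems with differentiated inputs}, IEEE Trans. Automat. Control, 23 (1978), pp.~16--21.
\bibitem{Goh} B.~S. Goh, \emph{Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control, 4 (1966), pp.~716--731.
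\bibitem{HC} M.~Haseli and J.~Cort\'es, \emph{Modeling nonlinear control systems via Koopman control family: Universal forms and subspace invariance proximity}, arXiv:2307.15368, 2023.
\bibitem{HW} J.~Heeg and K.~Worthmann, \emph{Limitations of LTI Koopman modeling for nonlinear control systems}, arXiv:2604.25290, 2026.
\bibitem{HK} R.~Hermann and A.~J. Krener, \emph{Nonlinear controllability and observability}, IEEE Trans. Automat. Control, 22 (1977), pp.~728--740.
\bibitem{ITSinputs} L.~C. Iacob, R.~T\'oth, and M.~Schoukens, \emph{Koopman form of nonlinear systems with inputs}, Automatica, 162 (2024), 111525.
\bibitem{ITS} L.~C. Iacob, R.~T\'oth, and M.~Schoukens, \emph{Exact finite Koopman embedding of block-oriented polynomial systems}, arXiv:2507.15093, 2025.
\bibitem{KS} N.~Katayama and Y.~Susuki, \emph{On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems}, arXiv:2611.20438, 2026.
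\bibitem{Krener73} A.~J. Krener, \emph{On the equivalence of control systems and the linearization of nonlinear systems}, SIAM J. Control, 11 (1973), pp.~670--676.
\bibitem{Krener74} A.~J. Krener, \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control, 12 (1974), pp.~43--52.
\bibitem{Krener75} A.~J. Krener, \emph{Bilinear and nonlinear realizations of input-output maps}, SIAM J. Control, 13 (1975), pp.~827--834.
\bibitem{MMS} A.~Mauroy, I.~Mezi\'c, and Y.~Susuki, eds., \emph{The Koopman Operator in Systems and Control}, Springer, 2020.
\bibitem{RR} H.~Radjavi and P.~Rosenthal, \emph{Simultaneous Triangularization}, Springer, 2000.
\bibitem{SHCZ} X.~Shang, M.~Haseli, J.~Cort\'es, and Y.~Zheng, \emph{On the existence of Koopman linear embeddings for controlled nonlinear systems}, arXiv:2602.14537, 2026.
\bibitem{Var} V.~S. Varadarajan, \emph{Lie Groups, Lie Algebras, and Their Representations}, Springer, 1984.
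\end{thebibliography}

\end{document}
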